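# Iterative Delegations in Liquid Democracy Can Take Exponential Time on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escoffier, Gilbert and Pass-Lanneau proved that best-response delegation converges within three rounds for symmetrical preferences. They also proved that it converges for distance-based preferences, without bounding the time. We show that the worst-case time in the second case is $2^{\Theta(n)}$ for $n$ voters. The lower bound holds for voters on the real line who each accept a bounded number of representatives, with acceptability thresholds in $[1,1+\varepsilon]$ for any $\varepsilon>0$. Equal thresholds would give three rounds. Starting from direct voting, we prove the bound both for a suitable fixed permutation of the voters and, with probability tending to one, for uniformly random turns. In contrast, for single-peaked preferences, $6n$ well-chosen turns always suffice.

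## 1 Introduction

In *Liquid Democracy* (LD), a voter may hand her ballot to another voter, who may pass it on. The person who finally casts it is her *guru*. Since voters care who their guru is, one change of delegation can prompt others, and one would like this process to settle before the election.

Escoffier, Gilbert and Pass-Lanneau [1] found two structures of preferences under which best responses always settle. If acceptance is mutual (*symmetrical* profiles), three rounds are enough. If each voter accepts the voters within a personal threshold of her (*distance-based* profiles), the process still converges. Their proof of the second result concerns the voters who vote infinitely often, and it gives no rate.

We ask how much of the three-round guarantee survives when thresholds differ. We show that arbitrarily small differences allow exponential time, even on a line and even when turns are drawn at random. We also prove an exponential upper bound for all distance-based profiles, so the result is tight up to the constant in the exponent.

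## 2 Related Work

The delegation game studied here comes from [1, 2]. Besides the results above, [1] shows that single-peaked profiles have equilibria although best responses may cycle. Bloembergen et al. [3] and Brill et al. [4] study best responses experimentally in other delegation games. We know of no earlier superpolynomial lower bound for distance-based profiles, nor of one for random turns in single-peaked profiles.

The set of gurus follows the Boolean network that Gadouleau and Kutner [5] call the *kernel network*. They observe that two passes reach a fixed point on undirected graphs. On digraphs, they prove it coNP-hard to decide whether some update sequence reaches a fixed point from every state. Kernels of the digraphs arising on a line can be computed efficiently, as shown by Prisner [6] and by Francis, Hell and Jacob [7]. Our $6n$ bound adapts the greedy construction of [7] to a setting where existing gurus cannot be removed at will.

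Chains of gadgets, each running more often than the previous one, are a standard way to slow down local search, and we use this idea. For instance, Ferraioli, Goldberg and Ventre [8] obtain exponentially long best-response sequences in opinion games. They use an adversarial order and exponentially spread weights, and leave round-robin and random orders open for those games. Our counter works under these two kinds of order, and it fits on a line with nearly equal thresholds.

## 3 Notations, Settings and Overview of the Results

### 3.1 Notations and Preference Profiles

We use the model of [1]. Each of $n$ voters votes, abstains, or delegates to any other voter. A voter $v$ ranks her possible outcomes: each possible guru (herself included) and abstention. She is an *abstainer* if she prefers abstaining to voting. She *accepts* $u$ if she prefers guru $u$ both to voting and to abstaining. An *equilibrium* is a state in which nobody can improve her outcome alone.

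A set $K$ of non-abstainers is *independent* if no member accepts another. It is a *kernel* if, in addition, every other non-abstainer accepts a member of $K$. The sets of gurus of equilibria are exactly the kernels [1, Theorem 1].

We consider three kinds of profiles.

- A profile is *distance-based* (DB) if there are a symmetric function $\mathrm{dist}$ and thresholds $\rho_v$ such that $v$ accepts $u\ne v$ iff $\mathrm{dist}(u,v)\le\rho_v$.
- It is *single-peaked* (SP) if the voters can be ordered so that, on each side of herself, every voter prefers nearer gurus.
- It is a *line profile* if the voters are distinct points of $\mathbb R$, rank the others by distance, accept those within their threshold, and rank abstention last.

Line profiles are both DB and SP. With equal thresholds they are symmetrical.

### 3.2 Problem Investigated

In a *Best Response Dynamics* (BRD), one voter holds a token at each step and chooses her best outcome. A *round* ends as soon as every voter has held the token since the previous round ended. A *permutation BRD* repeats one fixed order. In the *random BRD*, token holders are independent and uniform. *Direct voting* is the state in which everybody votes.

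> **BR-TIME**
> *QUESTION:* For a given class of profiles and way of passing the token, how long can a BRD take to reach an equilibrium?

The token holder can reach any other current guru, and her move does not affect whether anybody else votes. This gives the following rule.

**Observation 1.** *After her turn, a voter votes iff she is a non-abstainer and accepts no current guru.*

We say that a voter *starts* or *stops* when she enters or leaves the set of gurus. If this set is a kernel, it never changes again. Our lower bounds use only Observation 1, so they hold however ties between delegation paths are broken. For upper bounds, we assume that a token holder who delegates does so directly to her chosen guru.

### 3.3 Summary of the Results

Table 1 gives worst-case bounds. Our constructions use particular values of $n$, and other values are obtained by adding isolated voters. Two proofs are given in the appendices.

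| Preferences | Best order (steps) | Worst permutation (rounds) | Random order (expected steps) |
|---|---|---|---|
| Symmetrical (from [1]) | $\le 3n$ | $\le 3$ | $O(n\log n)$ |
| Line, thresholds in $[1,1+\varepsilon]$ | $\le 6n$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| Distance-based | not studied | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| Single-peaked | $\le 6n$ | may cycle [1] | $2^{\Omega(n)}$ and $2^{O(n\log n)}$ |

*Table 1: Time to reach an equilibrium.*

## 4 Counter Profiles

### 4.1 Definition

Fix integers $g,t\ge1$. A *counter profile* has no abstainers and consists of *levels* $1,\dots,g$. Each level is divided into nonempty classes of *ranks* $1,\dots,2t+1$.

In level $i$, the voters of odd rank form the *site* $L_i$ and those of even rank form the site $R_i$. The class of rank $2t+1$ is denoted by $E_i\subseteq L_i$, and its members are *carry voters*. We set $R_0=L_{g+1}=E_{g+1}=\emptyset$. The acceptances are exactly the following.

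- **(A1)** A voter accepts all other voters of her site.
- **(A2)** In the other site of her level, she accepts the voters of higher rank.
- **(A3)** Voters of $L_{i+1}$ accept all of $R_i$. Voters of $R_i$ accept $L_{i+1}\setminus E_{i+1}$.

Intuitively, each level is a digit. The role of guru climbs the ranks, alternating between the two sites. A move into $R_i$ is normally blocked until level $i+1$ reaches a carry voter. That move then removes the carry voter, and level $i+1$ begins again. The rules also allow shortcuts, which the order of turns must exclude or make unlikely.

### 4.2 Realization on the Line and Equilibria

**Proposition 1.** *For every $\varepsilon>0$ and all class sizes, (A1)–(A3) are the acceptances of a line profile with thresholds in $[1,1+\varepsilon]$.*

The coordinates are given in Appendix A.

**Proposition 2.** *Every kernel of a counter profile contains a carry voter of each level.*

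*Proof.* Let $K$ be a kernel. Suppose that $K$ meets $R_i$, with $i$ minimal. By (A2) and independence, $K$ misses $L_i$. A carry voter of level $i$ accepts only voters of $L_i\cup R_{i-1}$. She is therefore outside $K$ and accepts no member of it, a contradiction.

So $K$ misses every $R_i$. Considering the carry voters again, each $L_i$ contains a member of $K$, which is unique by (A1). Outside $R_i$, a voter of rank $2t$ accepts only $E_i$ and $L_{i+1}\setminus E_{i+1}$. By downward induction from $i=g$, the member of $K\cap L_i$ lies in $E_i$. ∎

## 5 Permutation Dynamics

**Theorem 1.** *Let $\varepsilon>0$ and $n=8g$ with $g\ge3$. There is a line profile on $n$ voters, with thresholds in $[1,1+\varepsilon]$ and each voter accepting at most nine others, for which some permutation BRD started from direct voting needs at least $\frac34\,2^{n/8}$ rounds.*

*Proof.* Take a counter profile with $t=2$ and the following eight voters in level $i$.

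| Rank | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Voters | $a^i_1,a^i_2$ | $s^i_1$ | $b^i_1,b^i_2$ | $s^i_2$ | $e^i_1,e^i_2$ |

Each voter accepts at most nine others. Omitting voters that do not exist, let
$$H_i=(a^i_1,\ b^i_1,\ e^i_1,\ s^{i-1}_1,\ a^i_2,\ b^i_2,\ e^i_2,\ s^{i-1}_2).$$
The permutation is $H_{g+1},H_g,\dots,H_1$. Note that nobody in $H_i$ can start while a voter $a^i_c$, $b^i_c$ or $s^{i-1}_c$ votes.

Given $x=(x_2,\dots,x_{g-1})\in\{1,2\}^{g-2}$, put $x_1=1$ and $x_g=2$. Let $K(x)$ consist of $e^1_2$, $s^g_1$, and, for each $2\le i\le g$, the voter
$$a^i_{x_{i-1}}\ \text{ if }x_i=1,\qquad b^i_{x_{i-1}}\ \text{ if }x_i=2.$$
By Proposition 2, no $K(x)$ is a kernel.

In the first round, for $i\ge2$, the voters of $L_i$ stop because $s_2^{i-1}$ still votes. The voters of each $R_i$ stop because $e^i_2$ still votes. In $H_1$ everybody stops except $e^1_2$. In the second round, $s^g_1,b^g_1,a^{g-1}_1,\dots,a^2_1$ start. The set of gurus is then $K(1,\dots,1)$.

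Suppose that a round begins with the set $K(x)$, where $x\ne(2,\dots,2)$. Let $k\ge 2$ be the largest index with $x_k=1$. We list all starts and stops of the next three rounds, in order.

*First round.*

- $s^g_1$ stops and $s^g_2$ starts.
- For $i=g,\dots,k+1$, let $c=x_{i-1}$. Voter $b^i_c$ stops because $s^i_2$ votes, and $e^i_c$ starts. Then $s^{i-1}_c$ starts, since she accepts neither $e^i_c$ nor the guru of level $i-1$, whose rank is $2c-1$.
- With $c=x_{k-1}$, voter $a^k_c$ stops because $s^k_1$ votes, and $b^k_c$ starts.

*Second round.*

- $s^g_2$ stops.
- For $i=g,\dots,k+2$, voter $e^i_2$ stops because $s^{i-1}_2$ votes. Then $s^{i-1}_2$ stops because a carry voter of level $i-1$ votes.
- $e^{k+1}_1$ stops, $s^k_1$ stops, and $a^{k+1}_2$ starts.

*Third round.*

- $s^g_1$ starts.
- If $k=g-1$, then $a^g_2$ stops and $b^g_2$ starts. Otherwise $b^g_1$ starts, followed by $a^i_1$ for $i=g-1,\dots,k+2$.

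The resulting set is $K(x')$, where $x'$ is the lexicographic successor of $x$. After $2+3(2^{g-2}-1)$ rounds, the set of gurus is thus $K(2,\dots,2)$, which is not a kernel. At least $3\cdot2^{g-2}$ rounds are needed. ∎

## 6 Random Dynamics

Under random turns, the counter skips ranks, repeats carries and sometimes advances without a carry. We show that, despite these errors, the expected number of carries roughly halves from level $i+1$ to level $i$.

**Theorem 2.** *There is an absolute constant $\Lambda$ with the following property. For every $\varepsilon>0$ there are line profiles on $n=\Lambda g$ voters, with thresholds in $[1,1+\varepsilon]$ and each voter accepting at most $2\Lambda$ others, for which the random BRD started from direct voting needs more than $2^{g/4}$ steps with probability tending to $1$ as $g\to\infty$.*

### 6.1 The Profile

Take a counter profile with $t=39$. Give the class of rank $2p-1$ size $2^{2t+1-p}$ and the class of rank $2q$ size $2^{t-q}$. Within a site, each class is half as large as the preceding one, and $|E_{i+1}|>|R_i|$ for $i<g$. Each level has $\Lambda=2^{79}-1$ voters. We have not tried to optimize this constant, and the theorem is purely asymptotic.

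Level $i$ is *clean* if it contains a guru, all its gurus have rank 1, and $R_{i-1}$ contains no guru.

Fix any starting state and consider the first $\tau$ steps. Let $w_i=0$ if level $i$ is initially clean, and $w_i=\Lambda$ otherwise. Let $X_i$, $B_i$ and $F_i$ be the expected numbers of starts in $R_i$, $L_i$ and $E_i$ respectively.

A *term* of a voter is a maximal period during which she votes. It is *initial* if it includes the starting state, and *new* otherwise. By (A1), the holder of a new term is the only guru of her site throughout that term.

A voter is *ready* for a move if she would make it on receiving the token. Since each voter receives the token with probability $1/n$, summing over the steps gives the following.

**Observation 2.** *Suppose that, after every history, at least as many voters are ready for a move of one type as for a move of a second type. Then the expected number of moves of the first type is at least that of the second.*

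### 6.2 Three Inequalities

**Lemma 1.** $B_i\le X_i+F_i+w_i$.

*Proof.* Consider the maximal periods during which $L_i$ contains a guru. Charge each start in $L_i$ to the preceding period, which has ended. If level $i$ is not initially clean, charge the first start to $w_i$ instead.

Each charged period is a new term of a carry voter, a new term of another voter, or the initial period of a clean level. The first kind is counted by $F_i$.

When a period of the other two kinds begins, no guru of $L_i$ accepts a guru outside $L_i$. During the period, nobody in $R_{i-1}$ can start, by (A3). So its last guru can stop only after a start in $R_i$ during the period. These periods are therefore counted by $X_i$. ∎

**Lemma 2.** *For $i<g$, we have $X_i\le3F_{i+1}+2w_{i+1}$.*

*Proof.* First consider starts in $R_i$ while $L_{i+1}$ has no guru. When such a start is possible, $R_i$ has no guru either, so every voter of $E_{i+1}$ is ready to start. As $|E_{i+1}|>|R_i|$, Observation 2 bounds the expected number of these starts by $F_{i+1}$.

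By (A3), every other start in $R_i$ lies in a maximal period during which $E_{i+1}$ contains a guru. The expected number of such periods is at most $F_{i+1}+w_{i+1}$. This accounts for the first start in each period.

Each further start in a period is preceded by the end of a new term in $R_i$ during that period. At most one voter at a time is ready to end such a term, and when one is, every guru of $E_{i+1}$ is ready to stop. By Observation 2, the expected number of further starts is at most the expected number of stops in $E_{i+1}$. This is at most $F_{i+1}+w_{i+1}$. ∎

**Lemma 3.** $F_i\le\frac3t(X_i+B_i)+3w_i$.

*Proof.* Let $h$ be the highest rank of a guru of level $i$, with $h=1$ if there is none. Let $U$ be the sum of the increases of $h$. These occur only at starts.

Condition on the history and on the next step being a start in a given site of level $i$. All voters of that site accept the same voters outside the level. So the ready ones are exactly those whose rank exceeds that of every guru in the other site.

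The lowest ready rank is at most $h+1$. Because class sizes halve, the starter's rank exceeds the lowest ready rank by $2q$ or more with probability at most $2^{-q}$. The expected increase of $h$ is thus at most $1+2\sum_{q\ge1}2^{-q}=3$. Hence
$$\mathbb E[U]\le3(X_i+B_i).$$

A new term of a voter of $E_i$ *fails* if it ends, within the $\tau$ steps, at a moment when $R_i$ contains a guru. Let $Y$ be the number of new terms in $E_i$ that do not fail. Each of them either ends by lowering $h$ from $2t+1$ to $1$, or is still running at step $\tau$.

Now $U$ equals the total decrease of $h$, plus its final value, minus its initial value $h_0$. So $U\ge2tY+1-h_0\ge2t(Y-w_i)$, and
$$\mathbb E[Y]\le\frac3{2t}(X_i+B_i)+w_i.$$

It remains to count failures. At most one voter at a time is ready to end a term by failing, and when one is, every guru of $R_i$ is ready to stop. By Observation 2, it suffices to count the stops in $R_i$ during new terms in $E_i$.

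- A stop that leaves a guru in $R_i$ ends an initial term. There are at most $w_i$ of these.
- After a stop that leaves no guru in $R_i$, nobody in $R_i$ can start while the carry voter votes, so her term does not fail. There are at most $Y$ of these.

Therefore $F_i\le2\,\mathbb E[Y]+w_i$, which proves the lemma. ∎

### 6.3 Proof of Theorem 2

With $t=39$, Lemmas 1 and 3 give $13F_i\le2X_i+F_i+40w_i$. Lemma 2 then yields, for $i<g$,
$$F_i\le\tfrac12F_{i+1}+\tfrac13w_{i+1}+\tfrac{10}3w_i.$$
Also $F_g\le\tau$. If levels $m,\dots,m+j$ are initially clean, iterating gives
$$F_m\le2^{m-g}\,\tau+8\Lambda\,2^{-j}.\tag{1}$$
By Proposition 2, reaching an equilibrium from such a state requires a start in $E_m$. So (1) also bounds the probability of reaching an equilibrium within $\tau$ steps.

Now start from direct voting. Let $g$ be large and set $j=\lfloor(\log_2g)/(2\Lambda)\rfloor-3$. Among the first $g/2$ levels, choose $\Omega(g/\log g)$ disjoint blocks of $j+3$ consecutive levels. Call a block *lucky* if all its voters of rank greater than 1 have their first turn before any of its voters of rank 1.

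The order of first turns is a uniform permutation. Blocks are therefore lucky independently, each with probability at least $2^{-\Lambda(j+3)}\ge g^{-1/2}$. So some block is lucky with probability $1-o(1)$.

Let levels $m-1,\dots,m+j+1$ form a lucky block. Consider the step at which its last voter of rank greater than 1 has her first turn. All its voters of rank 1 have voted throughout. Every voter of rank greater than 1 in $R_{m-1}$ or in levels $m,\dots,m+j$ accepts one of them, so she has stopped and has not restarted. Levels $m,\dots,m+j$ are thus clean.

Let $\theta$ be the first step at which levels $m,\dots,m+j$ are clean for some $m\le g/2$. This stopping time is finite with probability $1-o(1)$. When it is finite, no equilibrium has occurred up to $\theta$, because a kernel would have persisted.

Apply (1) from step $\theta$ with $\tau=\lceil2^{g/4}\rceil$. By the strong Markov property, the probability of reaching an equilibrium in the next $\tau$ steps is at most $2^{-g/2}\tau+8\Lambda2^{-j}$. This tends to $0$. ∎

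## 7 Upper Bounds

### 7.1 Distance-Based Profiles

Theorems 1 and 2 are optimal up to the constant in the exponent. The proof below makes the threshold argument of [1, Theorem 8] quantitative.

**Theorem 3.** *On a DB profile, every BRD reaches an equilibrium within $2^{n+1}+n$ rounds. The random BRD takes $O(2^nn\log n)$ expected steps.*

*Proof.* Number the voters by nondecreasing threshold, and let $N_v$ be the number of starts of $v$. When a new term of $v$ ends, she accepts a guru $u$ who started during that term. Then $u$ does not accept $v$, so $\rho_u<\mathrm{dist}(u,v)\le\rho_v$.

Hence $N_v\le1+\sum_{u<v}N_u$, which gives $N_v\le2^{v-1}$. There are fewer than $2^n$ starts and fewer than $2^n+n$ stops. A round with no start or stop ends in an equilibrium. Finally, a round of the random BRD has expected length $O(n\log n)$. ∎

### 7.2 Single-Peaked Profiles

On a line, the lower bounds cannot be extended to all orders of turns.

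**Theorem 4.** *For every SP profile and every starting state, some sequence of at most $6n$ best responses reaches an equilibrium. Consequently, the random BRD converges almost surely, in $2^{O(n\log n)}$ expected steps.*

The proof is in Appendix B. The dynamics of Theorems 1 and 2 thus stay within $6n$ moves of an equilibrium throughout their exponentially long runs.

## 8 Conclusion and Future Work

The three-round guarantee for symmetrical profiles has no polynomial analogue for distance-based ones. The worst-case time is $2^{\Theta(n)}$ under both permutation and random dynamics, even for voters on a line with almost equal thresholds. For single-peaked profiles, a platform that knows the preferences and chooses who moves next can reach an equilibrium in linearly many steps.

Two questions remain. For general SP profiles, the worst-case expected time of the random BRD lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$, and we do not know its order. It would also be interesting to know how far the number of accepted voters in Theorem 2 can be reduced.

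## A Appendix of Section 4

### Proof of Proposition 1

We may assume $\varepsilon<1$. Choose an integer $D\ge6tg/\varepsilon$. Put $D_i=D+6ti$, $o_1=0$ and $o_{i+1}=o_i+2D_i-4t-1$. For $1\le p,q\le t$, place the classes of level $i$ as follows.

| Rank | Position | Threshold |
|---|---|---|
| $2p-1$ | $o_i+p$ | $D_i-2p$ |
| $2t+1$ | $o_i+4t$ | $D_i-5t-1$ |
| $2q$ | $o_i+D_i-q$ | $D_i-2q-1$ |

All thresholds lie in $[D,D+6tg-1]$, so they are less than $2D$. The sites appear in the order $L_1,R_1,L_2,\dots$. Each has diameter less than $D$, and consecutive sites are at least $D$ apart. This proves (A1) and excludes acceptance between nonconsecutive sites. Four cases remain.

1. *Ranks $2p-1$ and $2q$ of level $i$.* The distance is $D_i-p-q$. It is within the first threshold iff $q\ge p$, and within the second iff $p>q$.
2. *Ranks $2t+1$ and $2q$ of level $i$.* The distance is $D_i-4t-q$. It exceeds the first threshold and is within the second.
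3. *Rank $2q$ of level $i$ and rank $2p-1$ of level $i+1$.* The distance is $D_i-4t-1+p+q\le D_i-2t-1$. It is within both thresholds.
4. *Rank $2q$ of level $i$ and rank $2t+1$ of level $i+1$.* The distance is $D_i+q-1$. It exceeds the first threshold and is within the second, which equals $D_i+t-1$.

Cases 1 and 2 give (A2), and cases 3 and 4 give (A3).

All the numbers used are integers. We can therefore add $1/2$ to every threshold and move each voter by less than $1/4$, making the positions distinct without changing any acceptance. Dividing all positions and thresholds by $D$ completes the proof. ∎

## B Appendix of Section 7

### Proof of Theorem 4

**Phase 1.** As long as some guru is an abstainer or accepts another guru, give her the token. This causes only stops and leaves an independent set of gurus.

Until the final round, ignore the abstainers and number the other voters $1,2,\dots$ along the axis. Each voter $v$ accepts exactly the other voters of an interval $[l_v,r_v]$ containing $v$.

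**Trails and marks.** Let $S$ be an independent set of gurus. For $x\ge0$, put $V_x=\{v:l_v>x\}$. If $V_x\ne\emptyset$, fix $\varphi(x)\in V_x$ with the smallest right endpoint, and define
$$\sigma(x)=\begin{cases}\min(S\cap V_x)&\text{if }S\cap V_x\text{ has a member}\le r_{\varphi(x)},\\ \varphi(x)&\text{otherwise.}\end{cases}$$
In both cases $x<l_{\sigma(x)}\le\sigma(x)\le r_{\varphi(x)}$.

The *trail* of $y_0=x$ is the sequence $y_1=\sigma(y_0),\ y_2=\sigma(y_1),\dots,y_p$, which ends when $V_{y_p}=\emptyset$. No member of a trail accepts an earlier member.

Working from right to left, call a voter *marked* if she accepts no marked member of her own trail. Whether $v$ is marked depends on $S$ only through $S\cap V_v$.

**Lemma 4.** *Let $x\in S\cup\{0\}$ have trail $y_1,\dots,y_p$, and let $0\le q\le p$. Best responses can turn the set of gurus $S$ into*
$$(S\cap[1,x])\ \cup\ \{y_1,\dots,y_q\}\ \cup\ (S\cap V_{y_q}),$$
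*with only $y_1,\dots,y_q$ starting, each at most once.*

*Proof.* For $q=0$, the displayed set is $S$, by independence. Suppose that it has been reached for some $q<p$, and let $y=y_{q+1}$.

In the first case of the definition of $\sigma$, voter $y$ already votes. In the second, her interval contains no guru, so she can start. In both cases the other members of $S\cap V_{y_q}$ lie to the right of $y$. Those outside $V_y$ accept $y$, and we let them stop. ∎

**Phase 2.** We reach an independent set whose members are all marked. Let $c$ be the rightmost unmarked member of $S$, and let $z=y_q$ be the first marked member of her trail.

Each of $c,y_1,\dots,y_{q-1}$ accepts a marked member of this trail, hence accepts $z$. Apply Lemma 4 up to $z$ and then let these voters stop. The set of gurus becomes
$$S'=(S\cap[1,c-1])\cup\{z\}\cup(S\cap V_z).$$

We check that $S'$ is independent. A member $a<c$ has $r_a<c<l_z$, and members of $V_z$ do not accept $z$. It remains to show that $z$ does not accept $b=\min(S\cap V_z)$, when $b$ exists. Note that $b$ is marked, since $b>c$.

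Either $\sigma(z)=b$ or $r_{\sigma(z)}<b$. In the latter case, $\sigma(z)$ is marked or accepts a marked member of her trail. So in both cases the trail of $z$ has a marked member that is at most $b$. As $z$ is marked, $r_z<b$.

Since $S'\cap V_z=S\cap V_z$, all members of $S'$ to the right of $c$ are marked with respect to $S'$. We repeat the operation with $S'$.

The successive voters $c$ are decreasing members of the independent set left by Phase 1. The intervals $(c,r_c]$ are therefore disjoint, and the starts made for $c$ lie in $(c,r_c]$. Thus Phase 2 terminates, and each voter starts at most once during it.

**Phase 3.** All members of $S$ are now marked. Apply Lemma 4 to the whole trail $y_1,\dots,y_p$ of $0$. Then let its unmarked members stop, which is possible because each accepts a marked one. The remaining set $K$ is independent.

Let $u\notin K$, and choose $i$ with $y_{i-1}<l_u\le y_i$. Then $r_u\ge r_{\varphi(y_{i-1})}\ge y_i$.

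- If $y_i$ is marked, then $u$ accepts $y_i\in K$.
- Otherwise $y_i\notin S$, so $y_i=\varphi(y_{i-1})$. The interval of $u$ then contains $[y_i,r_{y_i}]$, which contains a member of $K$.

Hence $K$ is a kernel.

The three phases use at most $2n$ starts, and therefore at most $3n$ stops. One more turn for each voter, abstainers included, gives an equilibrium. The total is at most $6n$ steps.

From any state, the random BRD follows such a sequence with probability at least $n^{-6n}$. Its expected time is therefore at most $6n\cdot n^{6n}$. ∎
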